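\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}

\title{How Fast Can Relaxed Acceptance Be?\\ The Optimal Speed of Lossy Speculative Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relaxed acceptance lets a speculative decoder keep any token that the target model rates highly enough. KL certificates describe when a single such token is accepted, and entropy laws describe large draft trees when exactly one continuation is correct. Neither gives the speed of a tree under a relaxed rule. We determine this speed for every acceptance rule, when contexts are independent or are governed by a finite state. With $N$ tree nodes per target call, the best decoder emits $(1+o(1))\log N/R$ tokens per call, where $R$ is the explicit time constant of a branching random walk. For independent contexts and nondegenerate relaxed rules, we sharpen this to $(\log N-\frac{3}{2\theta}\log\log N)/R+O(\log\log\log N)$, with $\theta$ explicit. The upper bounds allow dynamic trees, backtracking, memory across calls and unlimited use of the drafter. For independent contexts we also characterize which output statistics are possible at each speed. Optimal decoders must steer the text toward contexts that the drafter predicts well, and by doing so they beat the rate suggested by classical source coding. As consequences, accepting $\eta$ extra tokens per position improves the rate by order $\sqrt\eta$, and the usual best-first draft tree loses a constant factor.
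\end{abstract}

\section{Introduction}

Speculative decoding uses one forward pass of a large target model to check many guessed tokens \citep{leviathan,chen}. Two devices increase the number of guesses that survive. The drafter can propose a tree instead of a chain, and the verifier can accept several tokens at a position instead of only its favorite. Medusa, for example, uses both \citep{medusa}.

\citet{sharma} analyzed each device at a single position. That work finds the least KL divergence at which a relaxed rule can reject one drafted token, and the least at which $m$ drafted tokens can miss the greedy token. It ends by asking about successive drafts and dynamic trees. Behind these questions lies the one that a system designer faces. Given a drafter, an acceptance rule and a budget, how many tokens per target call are possible, and what does that speed do to the text?

When exactly one continuation is accepted, tree design is a source coding problem, and the answer is $\log N$ divided by an entropy \citep{kobus,pankratov,pan}. Relaxed acceptance breaks this argument in two places. Acceptance events overlap, so the expected accepted length is no longer a sum of node probabilities. Moreover, the decoder now has a choice, and its choice determines which contexts it meets next.

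We solve the problem with both effects present. Let $a(z,x)$ be the probability that token $x$ is accepted, given the drafter's information $z$ about a context. The optimal speed is governed by
\[
R=\sup_{\theta>0}\;-\frac1\theta\log\E\sum_x a(z,x)^{1+\theta}.
\]
Under strict greedy acceptance, the supremum is approached as $\theta\to0$ and equals the conditional entropy of the greedy token. Under relaxed acceptance it is typically attained at some $\theta^\ast>0$.

Our contributions are the following.
\begin{itemize}
\item We prove that the optimal speed over all decoders is $(1+o(1))\log N/R$ for every acceptance rule (Theorem~\ref{thm:rate}), and extend this to relaxed rules with finite-state dependence between contexts (Theorem~\ref{thm:markov}).
\item We determine the first-order trade-off between speed and the statistics of the output (Theorems~\ref{thm:upper} and~\ref{thm:lower}). This gives the best speed under any bounded per-token measure of quality loss.
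\item We find the second-order term, $-\frac{3}{2\theta^\ast R}\log\log N$. A simple pruning rule attains it, and no amount of lookahead or backtracking improves it (Theorem~\ref{thm:second}).
\item We show that steering is unavoidable at optimal speed, that a small relaxation has a square-root payoff, and that best-first trees are suboptimal. We also turn local KL certificates into bounds on the overall speed (Section~\ref{sec:consequences}).
\end{itemize}

\section{Related Works}

Speculative decoding grew out of blockwise parallel decoding \citep{stern} and took its current form in \citet{leviathan} and \citet{chen}.

\paragraph{Trees and acceptance criteria.}
SpecInfer, Sequoia and EAGLE-2 verify trees of drafts \citep{specinfer,sequoia,eagle2}. If only one path can be accepted, the best tree for a single call consists of the most probable prefixes \citep{pankratov,ringel}. Medusa accepts all tokens above an entropy-dependent threshold \citep{medusa}. \citet{xia} compare relaxed methods experimentally, and \citet{wang} report that they can inflate the length of the output. We take from \citet{sharma} the description of a rule as a set of tokens determined by the target distribution.

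\paragraph{Theoretical analysis.}
\citet{yin} study the trade-off between rejections and total variation bias for sampled drafts. \citet{kobus} relate draft trees to Tunstall codes. \citet{pankratov} obtain the speed $\log N$ over an entropy when distributions are independent across prefixes, and we follow their model of contexts and target calls. They also use a branching random walk, to count probable prefixes. \citet{pan} proves a cross-entropy rate for best-first trees on dependent text. These three speed laws concern lossless decoding. In our setting the accepted words themselves form a branching process, and the speed is set by its extreme paths.

\paragraph{Tools from probability and coding.}
The formula for the linear growth of the minimum of a branching random walk is due to \citet{hammersley}, \citet{kingman} and \citet{biggins76}. Our constraint $J\le0$ below is a form of the path-counting criterion of \citet{biggins77}. The coefficient $3/2$ was found by \citet{bramson} for branching Brownian motion, and by \citet{hushi} and \citet{addario} for branching random walks. The barrier estimates in our construction follow that literature. \citet{karp}, \citet{aldous} and \citet{pemantle} study sequential search for good paths in random trees, whereas we count parallel rounds. The source coding benchmark for a set of acceptable symbols is the entropy of \citet{korner}. To our knowledge, the speed laws below and their converses for arbitrary decoders are new.

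\section{Preliminaries}

\subsection{Acceptance Rules}

The vocabulary $V$ is finite, $|V|\ge2$, and logarithms are natural. A \emph{word} is a finite continuation of the prompt, and $\varnothing$ is the empty word. Each word $u$ carries a pair $\omega_u=(p_u,z_u)$. Here $p_u$ is the target's next-token distribution. The variable $z_u$, with values in a standard Borel space, is what the drafter knows, for example its own distribution $q_u$. Except in Section~\ref{sec:markov}, the pairs $\omega_u$ are independent with a common law $\mu$. We write $Z=(z_u)_u$.

An \emph{acceptance rule} is a measurable map from $p$ to a nonempty set $A=A(p)\subseteq V$. Let $x_0$ be the argmax of $p$, with ties broken in a fixed order. The greedy, additive, multiplicative, top-$m$ and entropy-based rules in \citet{sharma} accept $x_0$ and the tokens above a threshold that depends on $p$. We call a rule \emph{relaxed} if $\E|A|>1$ and \emph{strict} otherwise.

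For a prefix $u$ of $w$, let $\chi(u,w)$ indicate that every token of $w$ after $u$ is accepted at its context. The word $w$ is \emph{accepted} if $\chi(w):=\chi(\varnothing,w)=1$. The number $n_j$ of accepted words of length $j$ is a Galton--Watson process that never dies out. For a relaxed rule and $s\in(0,1)$,
\begin{equation}\label{eq:growth}
\E s^{n_j}\le\rho^j,\qquad \rho:=1-(1-s)\P(|A|>1)<1.
\end{equation}
This follows by iterating the bound $\E y^{|A|}\le\rho y$, valid for $0\le y\le s$.

\subsection{Decoders}

A \emph{decoder with budget $N$} knows $\mu$ and all of $Z$, and may randomize. In each \emph{call} it submits at most $N$ words and receives their target distributions. After every call, the set of all words submitted so far must be closed under taking prefixes, as a transformer requires. A word is \emph{reached} once all its proper prefixes have been submitted. Given a length $n$, the decoder stops after a random number $K$ of calls and outputs an accepted, reached word $v$ of length $n$. We assume $\E K<\infty$. The decoder's \emph{speed} is $n/\E K$, and the optimal speed is
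\[
\tau^\ast(N):=\limsup_{n\to\infty}\ \sup_{\text{decoders}}\ \frac{n}{\E K}.
\]
Clearly $1\le\tau^\ast(N)\le N$.

Our main constructions use much less freedom. A \emph{restarting} decoder grows a tree of at most $N$ words, reading $z_u$ only at words already in the tree, and submits it. It then commits to an accepted word that is reached but not submitted. A longest accepted reached word always qualifies. The subtree at the committed word is unexamined, so the procedure can be repeated there independently. If $\Delta\in[1,N]$ is the length committed in one call, Wald's identity gives $\E K\le(n+N)/\E\Delta$. Hence $\tau^\ast(N)\ge\E\Delta$.

\subsection{Costs and the Rate}

Define the acceptance probability and the \emph{cost} of a token by
\[
a(z,x):=\P(x\in A\mid z),\qquad c(z,x):=-\log a(z,x).
\]
Let $S(u,w)$ be the total cost of the tokens from $u$ to $w$, and let $S(w):=S(\varnothing,w)$. Thus $\E[\chi(u,w)\mid Z]=e^{-S(u,w)}$. Set
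\[
\psi(\theta):=\log\E\sum_x a(z,x)^{1+\theta},\qquad R:=\sup_{\theta>0}\frac{-\psi(\theta)}{\theta}.
\]
The function $\psi$ is smooth, convex and nonincreasing on $(-1,\infty)$, and $\psi(0)=\log\E|A|$. In particular $R\ge0$. We use the convention $1/0=\infty$.

We call the model \emph{regular} if the rule is relaxed and the supremum is attained at some $\theta^\ast\in(0,\infty)$. In that case
\begin{equation}\label{eq:regular}
R=-\psi(\theta^\ast)/\theta^\ast=-\psi'(\theta^\ast).
\end{equation}
Regularity is a mild condition. Let $a_{\max}$ be the essential supremum of $\max_xa(z,x)$. A relaxed rule is regular whenever $a_{\max}\,\E\#\{x:a(z,x)=a_{\max}\}<1$. Indeed, $-\psi(\theta)/\theta$ then tends to $-\infty$ at $0$ and approaches its limit $-\log a_{\max}$ from above at infinity. For example, it suffices that $a(z,\cdot)$ has a unique maximizer almost surely and that the maximum is not almost surely $1$.

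\section{Speed and Output Statistics}
\label{sec:first}

\subsection{Setup}

The \emph{profile} of a decoder with output $v=x_1\cdots x_n$ is the law $\nu$ of $(\omega_{x_1\cdots x_{i-1}},x_i)$ at a uniformly random position $i$. It determines every expected per-token statistic of the output, such as its target log-likelihood. We write $\nu(f)$ for the mean of $f$, and $\nu^{\mathrm{ctx}}$ for the marginal law of $\omega$.

Let $\lambda$ be the product of $\mu$ and counting measure on $V$. A probability law $\nu$ is \emph{admissible} if it has a density $r$ with respect to $\lambda$ that vanishes for $x\notin A$. Every profile is admissible, since there are finitely many words of each length. Put $\bar r(z,x):=\E[r(p,z,x)\mid z]$, which is also a probability density, and define
\[
J(\nu):=\nu(\log r)=\KL(\nu^{\mathrm{ctx}}\Vert\mu)-H_\nu(x\mid\omega),
\qquad
I(\nu):=\nu\Bigl(\log\frac r{\bar r}\Bigr).
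\]
The condition $J\le0$ will say that a shift in the law of contexts must be paid for with freedom in the choice of tokens. The quantity $I$ will be the budget, in nats, consumed per token.

Both functionals are convex, by joint convexity of KL divergence. The negative part of $\log r$ is always $\nu$-integrable. If $J(\nu)<\infty$, conditional Jensen shows that both $\log r$ and $\log\bar r$ are $\nu$-integrable.

\subsection{General Upper Bound}

Fix a decoder. Let $\F_k$ be generated by $Z$, the decoder's randomness and the answers to its first $k$ calls. Given $\F_k$, the distributions $p_u$ at unsubmitted words are independent with laws $\mu(\cdot\mid z_u)$.

Let $\mathcal N_k$ be the set of words first reached in call $k$. It is $\F_{k-1}$-measurable and has at most $N|V|$ elements. The \emph{base} $\hat w$ of $w\in\mathcal N_k$ is its shortest prefix not submitted before call $k$. The base was already reached before that call. All words from $\hat w$ to the parent of $w$ are first submitted in call $k$. Taking bases repeatedly cuts the output into \emph{segments}
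\[
\varnothing=u_0,\ u_1,\ \dots,\ u_M=v,\qquad u_{j-1}=\hat u_j,
\]
where $u_j$ is first reached in call $k_j$ and $k_1<\dots<k_M\le K$.

\begin{lemma}[Budget inequality]\label{lem:budget}
Let $g(p,z,x)\ge0$ satisfy $\E[g(p,z,x)\mid z]\le1$ for all $x$, and let $g(u,w)$ be its product over the tokens from $u$ to $w$. Then $G_k:=\sum_{w\in\mathcal N_k}g(\hat w,w)$ satisfies $\E[G_k\mid\F_{k-1}]\le N|V|$, and
\begin{equation}\label{eq:budget1}
\E\log g(\varnothing,v)\le\log(1+N|V|)\,\E K.
\end{equation}
If, in addition, $T_k(u)\ge0$ are $\F_k$-measurable with $\E[T_k(u)\mid\F_{k-1}]\le1$, then
\begin{equation}\label{eq:budget2}
\E\Bigl[\log g(\varnothing,v)+\sum_{j=1}^M\log\bigl(1+T_{k_j}(u_{j-1})\bigr)\Bigr]\le\log\bigl(3(1+N|V|)\bigr)\,\E K.
\end{equation}
\end{lemma}

\begin{proof}
Each term of $G_k$ has conditional mean at most $1$, by conditional independence. Give weights to reached words by $\phi(\varnothing):=1$ and
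\[
\phi(w):=\phi(\hat w)\,(1+T_k(\hat w))\,g(\hat w,w)\qquad(w\in\mathcal N_k).
\]
Let $\Phi_k$ be the total weight of the words reached after $k$ calls. Let $X_k$ be the $\phi$-weighted average of $1+T_k(u)$ over the words reached after $k-1$ calls. Then $\E[X_k\mid\F_{k-1}]\le2$, and $\phi(\hat w)(1+T_k(\hat w))\le\Phi_{k-1}X_k$ for each $w\in\mathcal N_k$. Therefore
\[
1\le\Phi_k/\Phi_{k-1}\le1+X_kG_k\le(1+X_k)(1+G_k).
\]
By Jensen's inequality, each increment of $\log\Phi_k$ has conditional mean at most $\log(3(1+N|V|))$. The increments are nonnegative and $\{K\ge k\}\in\F_{k-1}$, so we may sum them up to $K$. Since $\phi(v)\le\Phi_K$, this proves \eqref{eq:budget2}. For \eqref{eq:budget1}, take $T_k=0$, so that $\Phi_k/\Phi_{k-1}\le1+G_k$.
\end{proof}

\begin{theorem}[Upper bound for every decoder]\label{thm:upper}
For all $n$ and $N$, the profile $\nu$ of every decoder satisfies
\[
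J(\nu)\le0\qquad\text{and}\qquad\frac n{\E K}\,I(\nu)\le\log(1+N|V|).
\]
\end{theorem}

\begin{proof}
Let $r(\varnothing,w)$ be the product of $r$ along $w$. Independence gives $\E\sum_{|w|=n}r(\varnothing,w)=1$, so $\E r(\varnothing,v)\le1$. By Jensen's inequality, $nJ(\nu)=\E\log r(\varnothing,v)\le0$. Next apply \eqref{eq:budget1} with $g=r/\bar r$, taken to be $0$ where $\bar r=0$. Its left side is $nI(\nu)$.
\end{proof}

\subsection{General Lower Bound}

These two conditions are the only first-order constraints.

\begin{theorem}[Attainable profiles]\label{thm:lower}
Let $\nu$ be admissible with $J(\nu)\le0$. Let $f(\omega,x)$ be bounded and measurable with values in a Euclidean space, and let $\delta>0$. For every large $N$ there is a restarting decoder that, for all large $n$, has speed at least $\log N/(I(\nu)+\delta)$ and a profile $\nu_n$ with $|\nu_n(f)-\nu(f)|\le\delta$.
\end{theorem}

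\begin{proof}
Suppose first that the rule is strict. Then $J\le0$ forces $r=\one\{x\in A\}$, so every decoder has profile $\nu$, and $I:=I(\nu)=\nu(c)$. Put $\ell:=\lfloor\log N/(I+2\delta/3)\rfloor$. Submit the words of length at most $\ell$ and cost at most $\ell(I+\delta/3)$. Since $\sum_xa(z,x)=1$, there are at most $(\ell+1)e^{\ell(I+\delta/3)}\le N$ of them for large $N$. By the law of large numbers, they include the accepted word of length $\ell$ with probability tending to $1$.

Now let the rule be relaxed. The law with density $\one\{x\in A\}/|A|$ has $J<0$ and finite $I$. By mixing a little of it into $\nu$, we may assume $J:=J(\nu)<0$. Write $I:=I(\nu)$ and fix a small $\kappa>0$ with $J+2\kappa<0$.

\emph{Step 1: blocks.} A block is a continuation of length $b$ of some word. Call it \emph{plausible} if the product of $\bar r$ along it is at least $e^{b(J-I-\kappa)}$. This depends only on $Z$. The sum of these products over all blocks has mean $1$, so the mean number of plausible blocks is at most $e^{b(I-J+\kappa)}$.

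Call a plausible block \emph{good} if the product of $r$ along it lies in $(0,e^{b(J+\kappa)}]$ and its average of $f$ is within $\kappa$ of $\nu(f)$. Good blocks are accepted. For large $b$, the law of large numbers gives
\[
\tfrac12\le\nu^{\otimes b}(\text{good})\le e^{b(J+\kappa)}\,\E\#\{\text{good blocks}\}.
\]
\emph{Keep} each plausible block independently with probability $e^{b(J+2\kappa)}$. The mean number of kept blocks is at most $e^{b(I+3\kappa)}$. The mean number of kept good blocks is at least $e^{b\kappa}/2$. Fix $b$ so large that this exceeds $1$. Concatenations of kept good blocks then form a Galton--Watson process that survives with positive probability.

\emph{Step 2: the tree.} By \eqref{eq:growth}, there is $\ell_0$ such that, with probability at least $1-\kappa$, this process survives from some accepted word of length $\ell_0$. Put $m:=\lfloor\log N/(b(I+4\kappa))\rfloor$. Start with all words shorter than $\ell_0$. From every word of length $\ell_0$, grow $m$ generations of kept blocks. Whenever the blocks at a word are examined, add that word and all its extensions by fewer than $b$ tokens to the tree. Stop if the tree reaches $N$ words. Without stopping, its mean size is $O(me^{mb(I+3\kappa)})=o(N)$.

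For large $N$, with probability at least $1-2\kappa$, the call therefore reaches an accepted word consisting of $\ell_0$ tokens and $m$ good blocks. Commit to such a word if there is one, and otherwise to a longest accepted reached word. We have $\Delta\le\ell_0+mb$ and $\E\Delta\ge(1-2\kappa)mb$. By the renewal-reward theorem, $\nu_n(f)$ converges to the expected sum of $f$ over one committed word, divided by $\E\Delta$. This ratio is $\nu(f)+O(\kappa)+O(\ell_0/m)$. Taking $\kappa$ small and then $N$ large proves both claims.
\end{proof}

\begin{corollary}[Speed under a quality constraint]\label{cor:distortion}
Let $d(\omega,x)$ be a bounded loss, and suppose that some admissible $\nu$ has $J(\nu)\le0$ and $\nu(d)<D$. The optimal speed among decoders with expected loss per token at most $D$, divided by $\log N$, tends to $1/R(D)$, where
\[
R(D):=\inf\{I(\nu):\nu\text{ admissible},\ J(\nu)\le0,\ \nu(d)\le D\}.
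\]
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. By convexity, the infimum is unchanged if we require $\nu(d)<D$. Apply Theorem~\ref{thm:lower} to such laws with $f=d$.
\end{proof}

Taking $A=V$ covers decoders that obey no threshold rule and are constrained only by their average loss.

\subsection{Exact Rate}

For $\theta\ge0$, let $\nu_\theta$ be the admissible law with density $\one\{x\in A\}\,a^\theta e^{-\psi(\theta)}$. For this law $r/\bar r=1/a$ on $\{x\in A\}$, so
\[
I(\nu_\theta)=\nu_\theta(c)=-\psi'(\theta),\qquad J(\nu_\theta)=j(\theta):=\theta\psi'(\theta)-\psi(\theta).
\]

\begin{theorem}[Optimal speed]\label{thm:rate}
For every acceptance rule and every $\mu$,
\[
\lim_{N\to\infty}\frac{\tau^\ast(N)}{\log N}=\frac1R.
\]
Moreover, $Rn\le\log(1+N|V|)\,\E K$ for every decoder and all $n$ and $N$.
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:upper} and~\ref{thm:lower}, it suffices to show that $R$ is the infimum of $I$ over admissible laws with $J\le0$. For such a law, Jensen's inequality gives
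\[
\nu(c)-I(\nu)=\nu\Bigl(\log\frac{\bar r}{ar}\Bigr)\le\log\int_{\{x\in A\}}\frac{\bar r}{a}\,d\lambda\le0.
\]
Hence, for every $\theta>0$,
\begin{equation}\label{eq:duality}
0\le\KL(\nu\Vert\nu_\theta)=J(\nu)+\theta\nu(c)+\psi(\theta)\le\theta I(\nu)+\psi(\theta),
\end{equation}
and so $I(\nu)\ge R$.

For the reverse inequality, note that $j(0)=-\psi(0)\le0$. If $j(0)=0$, then $I(\nu_0)=\lim_{\theta\to0}-\psi(\theta)/\theta\le R$. If $j(\theta)=0$ for some $\theta>0$, then $I(\nu_\theta)=-\psi(\theta)/\theta\le R$. Otherwise $j<0$ everywhere, and convexity gives $\lim_{\theta\to\infty}I(\nu_\theta)=\lim_{\theta\to\infty}-\psi(\theta)/\theta\le R$.
\end{proof}

The rate depends only on the marginal probabilities $a(z,x)$. Correlations between the acceptance of sibling tokens do not affect it.

\subsection{Dependent Contexts}
\label{sec:markov}

Easy and hard stretches of text tend to persist. To model this, give each word a state from a finite set, with a fixed state at the root. At a word $u$ in state $s$, draw $\omega_u$ afresh from a law $\mu_s$. The state of $ux$ is a fixed function of $(s,z_u,x)$. We include the state in $z_u$ and define
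\[
P(\theta)_{ss'}:=\E_{\mu_s}\sum_xa(z,x)^{1+\theta}\,\one\{x\text{ leads to state }s'\}.
\]

\begin{theorem}[Finite-state contexts]\label{thm:markov}
Suppose that $P(0)$ is irreducible and that the rule is relaxed in some state. Let $\psi(\theta)$ be the logarithm of the Perron root of $P(\theta)$, and define $R$ from $\psi$ as before. Then $\tau^\ast(N)/\log N\to1/R$.
\end{theorem}

\begin{proof}
The $p_u$ are still independent given $Z$, so Lemma~\ref{lem:budget} holds. With $g=\one\{x\in A\}/a$ it gives $\E S(v)\le\log(1+N|V|)\E K$. For each fixed $\theta>0$, Jensen's inequality gives
\[
-\theta\,\E S(v)\le\log\E\sum_{|w|=n}\chi(w)e^{-\theta S(w)}=n\psi(\theta)+O(1).
\]
Together these prove the upper bound.

The function $\psi$ is again smooth, convex and nonincreasing. All row sums of $P(0)$ are at least $1$ and one is larger, so $j(0)=-\psi(0)<0$. Given $\kappa>0$, choose $\theta$ with $j(\theta)<0$ and $\bar c:=-\psi'(\theta)\le R+\kappa$. One can take $\theta$ just below the first zero of $j$, or large if there is no zero.

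Let $y$ be the right Perron vector of $P(\theta)$. The weights $\one\{x\in A\}a^\theta e^{-\psi(\theta)}y_{s'}/y_s$ define an irreducible Markov chain with stationary mean cost $\bar c$. Fix a state $s_0$, and $\kappa'\in(0,\kappa]$ with $\theta\kappa'<-j(\theta)$. Let $b$ run through large multiples of the period. By the ergodic theorem, with probability bounded below, the chain goes from $s_0$ to $s_0$ in $b$ steps at a cost within $b\kappa'$ of $b\bar c$.

Call a block plausible if it leads from $s_0$ to $s_0$ at cost at most $b(R+2\kappa)$, and good if it is also accepted. Undoing the weights shows that the mean number $m_b$ of good blocks is at least a constant times $e^{b(-j(\theta)-\theta\kappa')}$, which tends to infinity. Given $Z$, each plausible block is accepted with probability at least $e^{-b(R+2\kappa)}$. Keep each one with probability $2/m_b$. For large $b$, the mean number kept is at most $e^{b(R+3\kappa)}$, and the mean number of kept good blocks is $2$.

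Now repeat Step~2 of Theorem~\ref{thm:lower}. Start the block process at all words in state $s_0$ with lengths from $\ell_0$ to $\ell_0+\ell_1$, where $\ell_1$ is the number of states. The count $n_j$ tends to infinity, because it never decreases and has a probability bounded below of increasing in any $\ell_1$ steps. Each accepted word of length $\ell_0$ has, independently and with probability bounded below, an accepted extension in this range from which the block process survives. So for large $\ell_0$ and then large $N$, every call has expected advance at least $(1-3\kappa)\log N/(R+4\kappa)$, whatever its initial state. Summing these conditional expectations up to $K$ and letting $\kappa\to0$ gives the lower bound.
\end{proof}

\section{The Second-Order Law}

We return to independent contexts and prove the following.

\begin{theorem}[Second-order law]\label{thm:second}
In a regular model, as $N\to\infty$,
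\[
\tau^\ast(N)=\frac1R\Bigl(\log N-\frac3{2\theta^\ast}\log\log N\Bigr)+O(\log\log\log N).
\]
The upper bound holds for the speed of every decoder, uniformly in $n$. The lower bound is attained by a restarting decoder.
\end{theorem}

\subsection{Setup and Notation}

Write $\theta=\theta^\ast$. Constants in this section depend only on $V$, $\mu$ and the rule. Define the \emph{height}
\[
Y(u,w):=\theta\bigl(S(u,w)-R(|w|-|u|)\bigr),\qquad Y(w):=Y(\varnothing,w).
\]
Let $\xi_0=0,\xi_1,\dots$ be a random walk whose steps have the law of $\theta(c-R)$ under $\nu_\theta$. By \eqref{eq:regular}, $\nu_\theta$ has density $\one\{x\in A\}e^{-\theta(c-R)}$. Writing $w_i$ for the prefix of length $i$, we obtain the many-to-one identity: for $f\ge0$,
\begin{equation}\label{eq:many}
\E\sum_{|w|=\ell}\chi(w)e^{-Y(w)}f\bigl(Y(w_1),\dots,Y(w_\ell)\bigr)=\E f(\xi_1,\dots,\xi_\ell).
\end{equation}
Conditioning on $Z$ shows that $\chi(w)$ may be replaced by $e^{-S(w)}$. Words of infinite cost are omitted from such sums.

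The steps of $\xi$ have mean zero and finite variance, and are at least $-\theta R$. They are not identically zero, since that would give $\E|A|=1$. In particular the nonnegative cost is not constant, so $R>0$.

We use three known facts. First, the sum in \eqref{eq:many} with $f=1$ is a nonnegative martingale of mean $1$, so the maximal inequality gives
\begin{equation}\label{eq:maximal}
\P(\text{some accepted $w$ has }Y(w)\le-y)\le e^{-y}.
\end{equation}
Second, a centered walk with finite positive variance satisfies the ballot estimate \citep[Lemma~2.2]{aidekon}
\begin{equation}\label{eq:ballot}
\P\Bigl(\min_{i\le\ell}\xi_i\ge-y,\ \xi_\ell\le y\Bigr)\le C(1+y)^3\ell^{-3/2}\qquad(y>0,\ \ell\ge1).
\end{equation}
Third, the heights of accepted words form a supercritical branching random walk without extinction. Its offspring number is bounded, its steps are bounded below, and its associated walk in \eqref{eq:many} is centered with finite variance. Under these conditions \citep[Theorem~1.1]{mallein},
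\begin{equation}\label{eq:tight}
\min\{Y(w):|w|=\ell,\ \chi(w)=1\}-\tfrac32\log\ell\quad\text{is tight in }\ell.
\end{equation}

\subsection{Lower Bound}

The decoder keeps a word only while its cumulative cost stays between two straight lines.

\begin{lemma}[Pruned tree]\label{lem:tube}
There is a constant $C_1$ such that, for all large $\ell$, one can grow a tree of at most
\[
B_\ell:=e^{R\ell}\ell^{3/(2\theta)}(\log\ell)^{C_1}
\]
words that contains an accepted word of length $\ell$ with probability at least $1/4$. The construction reads $z_u$ only inside the tree.
\end{lemma}

\begin{proof}
Put $\beta:=1+1/\theta$ and $\kappa:=R/(2\beta)$. Since $\xi_1$ is centered and bounded below, there is $\gamma>0$ with $\E e^{-\gamma\xi_1}\le e^{\gamma\kappa/2}$. Set
\[
h:=\frac4\gamma\log\log\ell,\qquad U_i:=\tfrac32\log\ell+h+\kappa(\ell-i).
\]
Let $\mathcal T$ consist of the words $w$ with $|w|\le\ell$ and $-h\le Y(w_i)\le U_i$ for all $i\le|w|$.

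For $|w|=i$ we have $S(w)+Y(w)=Ri+\beta Y(w)$. By \eqref{eq:many} and \eqref{eq:ballot},
\begin{align*}
\E|\mathcal T|&\le1+C\sum_{i=1}^\ell e^{Ri+\beta U_i}(1+U_i)^3i^{-3/2}\\
&=1+Ce^{R\ell+\beta h}\ell^{3\beta/2}\sum_{i=1}^\ell e^{-R(\ell-i)/2}(1+U_i)^3i^{-3/2}.
\end{align*}
Since $\ell/i\le1+\ell-i$, the last sum is $O((\log\ell)^3\ell^{-3/2})$. Hence $\E|\mathcal T|\le B_\ell/4$ for a suitable $C_1$.

By \eqref{eq:tight}, there is $C_0$ such that, with probability at least $3/4$, some accepted word of length $\ell$ has height at most $y:=\frac32\log\ell+C_0$. By \eqref{eq:maximal}, the probability that any such word crosses the lower line is at most $e^{-h}$.

Consider a word of this kind that respects the lower line but exceeds $U_i$ at time $i$. Its height at that time is at most $y+\theta R(\ell-i)$. Its remaining increment is at most $C_0-h-\kappa(\ell-i)$. Apply \eqref{eq:many}, then \eqref{eq:ballot} to the first $i$ steps and Chernoff's bound to the others. The mean number of these words is at most
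\[
Ce^y\sum_{i=1}^\ell(\log\ell+\ell-i)^3\,i^{-3/2}\,e^{-\gamma h-\gamma\kappa(\ell-i)/2}=O(1/\log\ell).
\]
For large $\ell$, $\mathcal T$ therefore contains an accepted word of length $\ell$ with probability at least $1/2$. Grow $\mathcal T$ breadth first and stop at $\lfloor B_\ell\rfloor$ words. By Markov's inequality, stopping changes it with probability at most $1/4$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:second}]
Fix an integer $b$ with $|V|e^{-Rb}\le1/2$, and let $L$ be the largest integer with $2B_L\le N$. For each integer $0\le j\le\sqrt L$, grow the tree of Lemma~\ref{lem:tube} with length $L-bj$ from every word of length $j$. The union is closed under prefixes and has size at most $\sum_j|V|^jB_{L-bj}\le2B_L$. Submit it and commit to a longest accepted reached word.

For fixed $j$, the trees grown from the accepted words of length $j$ succeed independently. By \eqref{eq:growth}, $\P(\Delta<L-bj)\le\E(3/4)^{n_j}\le\rho^j$. Thus
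\[
\E\Delta\ge L-\frac b{1-\rho}-L\rho^{\lfloor\sqrt L\rfloor}=L-O(1).
\]
Finally, $RL=\log N-\frac3{2\theta}\log\log N+O(\log\log\log N)$ by the choice of $L$.
\end{proof}

\subsection{Upper Bound}

We cannot simply apply \eqref{eq:tight} to each call. A decoder may carry many accepted words forward, and may select them after inspecting $Z$ arbitrarily far ahead. Its calls therefore do not start from fresh subtrees. Instead we combine the budget inequality with a sum over all ways of cutting a word into segments.

A \emph{segment weight} $F(u,w)>0$ is a fixed function of the tokens from $u$ to $w$ and of the pairs $\omega$ in the first $|w|-|u|$ levels of the subtree at $u$. Here $u$ itself is the first level.

\begin{lemma}[Segment inequality]\label{lem:segment}
If a segment weight satisfies $\E\sum_{w\ne\varnothing}\chi(w)e^{-Y(w)}F(\varnothing,w)\le1$, then every decoder satisfies
\[
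\E\Bigl[e^{-Y(v)}\prod_{j=1}^MF(u_{j-1},u_j)\Bigr]\le1.
\]
Consequently $\E\sum_j\log F(u_{j-1},u_j)\le\E Y(v)$, provided that $Y(v)$ and the negative part of this sum are integrable.
\end{lemma}

\begin{proof}
Let $f_\ell$ be the contribution of words of length $\ell$ to the expectation in the hypothesis. Sum the expression in brackets over all accepted words of length $n$ and all ways of cutting them, and let $e_n$ be the mean of the result. Different segments involve disjoint levels of the word tree, so they are independent. Hence $e_0=1$ and $e_n=\sum_{\ell=1}^nf_\ell e_{n-\ell}$. By induction $e_n\le1$. The decoder's output gives one term of the sum. The last claim is Jensen's inequality.
\end{proof}

The value of lookahead at a word $u$ is measured by
\[
W_i(u):=\sum_{w\text{ extends }u\text{ by }i\text{ tokens}}e^{-S(u,w)-Y(u,w)}.
\]
This is a positive martingale in $i$, it depends only on $Z$, and $W_0(u)=1$. Lemma~\ref{lem:moment} gives $\delta>0$ with $\sup_i\E W_i(\varnothing)^{1+\delta}<\infty$. In this sense, the drafter alone can rarely identify an exceptional subtree.

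\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:second}]
Put $\bar K:=\E K$, $\Lambda:=\log(3(1+N|V|))$ and $L:=\Lambda/R$. We may assume
\begin{equation}\label{eq:fast}
Rn\ge\bar K\Bigl(\Lambda-\frac3{2\theta}\log\Lambda\Bigr),
\end{equation}
since otherwise there is nothing to prove. A segment from $u$ to $w$ has a length $\ell$, a cost $S$ and a height increment $Y$. We also define
\[
h:=\max_{0\le i\le\ell}\bigl(-Y(u,w_{|u|+i})\bigr)\ge0,\qquad W^\ast:=\max_{0\le i\le\ell}W_i(u)\ge1,\qquad \Gamma:=2+h+|Y|+|\ell-L|.
\]
A subscript $j$ refers to the $j$th segment of the output. We first show that $\Gamma_j$ is $O(\log\Lambda)$ on average, and then that such segments force the height to increase.

\emph{Step 1: segment costs are close to $\Lambda$.} Take $g=\one\{x\in A\}/a$ and
\[
T_k(u):=\sum_{w\in\mathcal N_k:\ \hat w=u}\frac{\chi(u,w)e^{-Y(u,w)}}{i(i+1)W_i(u)},\qquad i=|w|-|u|.
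\]
This is $\F_k$-measurable. Conditioning on $\F_{k-1}$ replaces $\chi(u,w)$ by $e^{-S(u,w)}$, so its conditional mean is at most $\sum_{i\ge1}1/(i(i+1))=1$. With $t_j:=\log(1+T_{k_j}(u_{j-1}))$, inequality \eqref{eq:budget2} reads
\begin{equation}\label{eq:account}
\E S(v)+\E\sum_jt_j=Rn+\frac1\theta\E Y(v)+\E\sum_jt_j\le\Lambda\bar K.
\end{equation}
In particular $Y(v)$ is integrable. Also $\E Y(v)\ge0$, because $\E e^{-Y(v)}\le1$ by \eqref{eq:many}. By \eqref{eq:fast}, each of the nonnegative quantities
\[
\E Y(v),\qquad\E\sum_jt_j,\qquad\Lambda\bar K-\E S(v)
\]
is $O(\bar K\log\Lambda)$. Moreover $n\le L\bar K$.

Since $e^{S_j}\le G_{k_j}$, we have $(S_j-\Lambda)_+\le e^{-\Lambda}G_{k_j}$. Summing over calls gives $\E\sum_j(S_j-\Lambda)_+\le\bar K$. The identity $|y|=2y_+-y$ now yields
\begin{equation}\label{eq:costs}
\E\sum_j|S_j-\Lambda|+\Lambda(\bar K-\E M)\le2\bar K+\Lambda\bar K-\E S(v)=O(\bar K\log\Lambda).
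\end{equation}
Both terms on the left are nonnegative.

\emph{Step 2: lookahead is of limited value.} Write $W_i=W_i(\varnothing)$. Conditioning on $Z$ and using the martingale property,
\[
\E\sum_{|w|=\ell}\chi(w)e^{-Y(w)}(W^\ast)^\delta\le\sum_{i=0}^\ell\E[W_\ell W_i^\delta]=\sum_{i=0}^\ell\E W_i^{1+\delta}\le C(\ell+1).
\]
So Lemma~\ref{lem:segment} applies to $F=c_1\ell^{-3}(W^\ast)^\delta$ for a small constant $c_1>0$. From $\log y\le\log\Lambda+y/\Lambda$ and $n\le L\bar K$ we get $\E\sum_j\log(1+\ell_j)=O(\bar K\log\Lambda)$. The lemma therefore gives
\[
\E\sum_j\log W_j^\ast=O(\bar K\log\Lambda).
\]

\emph{Step 3: segments have shallow dips and predictable lengths.} Every word on segment $j$ after $u_{j-1}$ belongs to $\mathcal N_{k_j}$ and has base $u_{j-1}$. It therefore contributes a term to $T_{k_j}(u_{j-1})$. This gives
\[
h_j\le t_j+2\log(1+\ell_j)+\log W_j^\ast.
\]
Since $Y_j\ge-h_j$, we have $\sum_j|Y_j|\le Y(v)+2\sum_jh_j$. Also $R|\ell_j-L|\le|S_j-\Lambda|+|Y_j|/\theta$. Combining these bounds with Steps 1 and 2,
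\begin{equation}\label{eq:defect}
\E\sum_j\Gamma_j=O(\bar K\log\Lambda).
\end{equation}

\emph{Step 4: such segments are rare.} Let $\Gamma^{(\ell)}$ be the value of $\Gamma$ for the path $\xi_0,\dots,\xi_\ell$. For $y\ge2$,
\[
\sum_{\ell\ge1}\P(\Gamma^{(\ell)}\le y)\le Cy^4L^{-3/2}.
\]
Indeed, at most $2y+1$ lengths contribute. If $y\le L/2$, each is at least $L/2$ and \eqref{eq:ballot} applies. If $y>L/2$, the bound $2y+1$ already suffices. Integrating against $5y^{-6}\,dy$ gives $\sum_\ell\E(\Gamma^{(\ell)})^{-5}\le CL^{-3/2}$.

By \eqref{eq:many}, Lemma~\ref{lem:segment} applies to $F=c_2L^{3/2}\Gamma^{-5}$ for a small constant $c_2>0$. Hence
\[
\E Y(v)\ge\bigl(\tfrac32\log L+\log c_2\bigr)\E M-5\,\E\sum_j\log\Gamma_j.
\]
By \eqref{eq:costs}, $\E M\ge\bar K(1-O(\log\Lambda/\Lambda))$. By \eqref{eq:defect} and $\log\Gamma\le\log\log\Lambda+\Gamma/\log\Lambda$, the last expectation is $O(\bar K\log\log\Lambda)$. Thus
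\[
\E Y(v)\ge\bar K\bigl(\tfrac32\log\Lambda-O(\log\log\Lambda)\bigr).
\]
Substituting in \eqref{eq:account} gives $Rn/\bar K\le\Lambda-\frac3{2\theta}\log\Lambda+O(\log\log\Lambda)$. Since $\Lambda=\log N+O(1)$, this completes the proof.
\end{proof}

\section{Consequences for Acceptance Criteria}
\label{sec:consequences}

Contexts are independent throughout this section, and $h_2$ denotes binary entropy.

\subsection{Steering}

If $\nu^{\mathrm{ctx}}=\mu$, then $J(\nu)\le0$ and $I(\nu)$ is the conditional mutual information between $p$ and $x$ given $z$. Let $R_{\mathrm K}$ be the infimum of $I$ over these admissible laws. This is K\"orner's entropy of the accepted sets, conditional on $z$. By Theorem~\ref{thm:upper}, a decoder that leaves the law of contexts unchanged has speed at most $\log(1+N|V|)/R_{\mathrm K}$.

\begin{corollary}[Optimal speed forces steering]\label{cor:steer}
In a regular model, a decoder with speed $\tau$ and profile $\nu$ satisfies
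\[
\KL(\nu\Vert\nu_{\theta^\ast})\le\theta^\ast\Bigl(\frac{\log(1+N|V|)}\tau-R\Bigr).
\]
Moreover, $\nu_{\theta^\ast}^{\mathrm{ctx}}\ne\mu$ and $R<R_{\mathrm K}$.
\end{corollary}

\begin{proof}
The inequality follows from \eqref{eq:duality} and Theorem~\ref{thm:upper}. Since $J(\nu_{\theta^\ast})=0$, we have $\KL(\nu_{\theta^\ast}^{\mathrm{ctx}}\Vert\mu)=H_{\nu_{\theta^\ast}}(x\mid\omega)$, which is positive for a relaxed rule. Finally, \eqref{eq:duality} and data processing give $\theta^\ast(R_{\mathrm K}-R)\ge\KL(\mu\Vert\nu_{\theta^\ast}^{\mathrm{ctx}})>0$.
\end{proof}

All asymptotically optimal decoders therefore produce the same per-token statistics. They reweight contexts in proportion to $\sum_{x\in A}a(z,x)^{\theta^\ast}$, which favors contexts where the drafter is confident about the accepted tokens. Every token passes the local test, and yet the text drifts in a definite direction.

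\subsection{Small Relaxations}

Let $a_0(z,x):=\P(x_0=x\mid z)$. Let $H$ and $\sigma^2$ be the mean and variance of $-\log a_0(z,x_0)$. Strict greedy decoding has rate $H$.

\begin{corollary}[Square-root law]\label{cor:sqrt}
Fix $\mu$ with $\sigma>0$. Uniformly over rules that accept $x_0$, as $\eta:=\E|A|-1\downarrow0$,
\[
R=H-\sigma\sqrt{2\eta}+O\bigl(\eta\log(1/\eta)\bigr),\qquad R_{\mathrm K}=H-O\bigl(\eta\log(1/\eta)\bigr).
\]
\end{corollary}

\begin{proof}
The function $\psi_0$ of the greedy rule satisfies $\psi_0(\theta)=-H\theta+\sigma^2\theta^2/2+O(\theta^3)$. Write $a=a_0+a_1$, so that $a_1\ge0$ and $\E\sum_xa_1=\eta$. We have $a_1^{1+\theta}\le a^{1+\theta}-a_0^{1+\theta}\le(1+\theta)a_1$. By Jensen's inequality,
\[
\eta(\eta/|V|)^\theta\le e^{\psi(\theta)}-e^{\psi_0(\theta)}\le(1+\theta)\eta.
\]
Hence, uniformly for $0<\theta\le\theta_1:=4\sqrt\eta/\sigma$,
\[
-\frac{\psi(\theta)}\theta=H-\frac{\sigma^2\theta}2-\frac{\log(1+\eta)}\theta+O\bigl(\eta\log(1/\eta)\bigr).
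\]
The main terms are maximized at $\theta=\sqrt{2\log(1+\eta)}/\sigma$, which gives the stated value. For $\theta\ge\theta_1$, convexity of $\psi_0$ gives $-\psi(\theta)/\theta\le-\psi_0(\theta_1)/\theta_1=H-2\sigma\sqrt\eta+O(\eta)$, which is smaller.

If $\nu^{\mathrm{ctx}}=\mu$, then $\nu(x\ne x_0)\le\eta$. Data processing and Fano's inequality give $I(\nu)\ge H-h_2(\eta)-\eta\log|V|$ for $\eta\le1/2$. Choosing $x=x_0$ gives $R_{\mathrm K}\le H$.
\end{proof}

In the large-budget limit, almost all the benefit of a small relaxation comes from steering.

\subsection{Best-First Trees}

The \emph{best-first tree} consists of the $N$ words most likely to be accepted given $Z$, with prefixes preferred in ties. These are the $N$ words of lowest cost.

\begin{proposition}[Best-first trees lose a constant factor]\label{prop:best}
In a regular model, let $s>1$ solve $\E\sum_xa(z,x)^s=1$. Almost surely, as $N\to\infty$, the longest accepted word in the best-first tree has length at most $(1+o(1))\log N/(sR)$.
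\end{proposition}

\begin{proof}
The number $s$ exists because $\psi(0)>0>\psi(\theta^\ast)$. The tree is well defined because $\E\sum_we^{-(1+\theta^\ast)S(w)}<\infty$. Let $\bar c>0$ be the mean cost under the probability law $a^s\,d\lambda$, and fix $\kappa\in(0,\bar c)$. By the law of large numbers for this law, for large $b$ the mean number $m_b$ of blocks of length $b$ and cost at most $b(\bar c+\kappa)$ satisfies $m_b\ge\frac12e^{sb(\bar c-\kappa)}>1$.

Concatenations of these blocks form a Galton--Watson process with bounded offspring. With positive probability, its $i$th generation grows like a positive multiple of $m_b^i$. By \eqref{eq:growth}, this happens almost surely from some accepted word. Letting $b\to\infty$ and $\kappa\to0$, we find that almost surely at least $e^{(s-o(1))y}$ words have cost at most $y$, as $y\to\infty$.

Every word in the tree therefore has cost at most $(1+o(1))\log N/s$. By \eqref{eq:maximal}, $S(w)-R|w|$ is almost surely bounded below over accepted words. The claim follows.
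\end{proof}

For an example, take two tokens and a constant $z$. Let $A$ equal $\{1\}$, $\{2\}$ and $\{1,2\}$ with probabilities $0.6$, $0.2$ and $0.2$. In the last case, let each token be the greedy one half the time. Then $a=(0.8,0.4)$, $R\approx0.279$, $R_{\mathrm K}\approx0.450$ and $s\approx1.42$. Table~\ref{tab:example} lists the resulting speeds.

\begin{table}[ht]
\centering
\caption{Coefficient of $\log N$ in the number of tokens per call, for the two-token example.}
\label{tab:example}
\begin{tabular}{llr}
\toprule
Decoder & Formula & Value\\
\midrule
Strict greedy, optimal & $1/H$ & 1.64\\
Relaxed, law of contexts unchanged & at most $1/R_{\mathrm K}$ & 2.22\\
Relaxed, one best-first tree & at most $1/(sR)$ & 2.53\\
Relaxed, optimal & $1/R$ & 3.59\\
\bottomrule
\end{tabular}
\end{table}

\subsection{KL Certificates}

Call a token \emph{certified} if $a(z,x)=1$. For instance, suppose that $z=q$ and $\KL(p\Vert q)\le\epsilon$ almost surely. Then any token accepted by every $p$ within that bound is certified. Certificates need not be available at every context to change the order of the speed.

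\begin{corollary}[Threshold for certificates]
Let $\zeta$ be the mean number of certified tokens at a context. If $\zeta<1$, then $\tau^\ast(N)=\Theta(\log N)$. If $\zeta=1$, then $\tau^\ast(N)/\log N\to\infty$. If $\zeta>1$, then $\tau^\ast(N)=N$.
\end{corollary}

\begin{proof}
As $\theta\to\infty$, $e^{\psi(\theta)}$ decreases to $\zeta$. So $R>0$ exactly when $\zeta<1$, and Theorem~\ref{thm:rate} gives the first two claims. If $\zeta>1$, the rule is relaxed and certified tokens form a supercritical Galton--Watson tree determined by $Z$. Given $\delta>0$, \eqref{eq:growth} provides $\ell_0$ such that, with probability at least $1-\delta$, some accepted word of length $\ell_0$ starts an infinite certified path. Find such a word in at most $|V|^{\ell_0}$ calls, and follow its path with $N$ words per call. If there is none, decode one token per call. Then $\E K\le|V|^{\ell_0}+n/N+1+\delta n$, and $\delta$ is arbitrary.
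\end{proof}

Training controls an average divergence, so we finish with a bound that needs no pointwise assumption.

\begin{corollary}[Additive acceptance under an average KL bound]
Let $z=q$ and $A=\{x:p(x)>p(x_0)-t\}$ with $t\in(0,1]$. If $\E\,\KL(p\Vert q)\le\epsilon\le t^2/4$, then
\[
R\le h_2(2\epsilon/t^2)+16\epsilon/t^2,
\]
whatever the vocabulary and the target margins. For $t\le1/4$, some model satisfying the hypothesis has $R=h_2(\epsilon/(16t^2))$. In that range the worst-case rate is therefore $\Theta\bigl((\epsilon/t^2)\log(t^2/\epsilon)\bigr)$.
\end{corollary}

\begin{proof}
Let $y$ be a mode of $q$, and let $B$ be the event $y\notin A$. The additive certificate of \citet{sharma} gives $\KL(p\Vert q)\ge t^2/2$ on $B$. Hence $\P(B)\le2\epsilon/t^2\le1/2$. Choose $x=x_0$ on $B$ and $x=y$ otherwise. Then
\[
R\le R_{\mathrm K}\le H(x\mid q)\le h_2(\P(B))+\E\bigl[\one_B\log(1/q(x_0))\bigr].
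\]
By Lemma~\ref{lem:kl}, the last term is at most $16\epsilon/t^2$.

For tightness, fix $q=(\frac12+t,\frac12-t)$. Let $p$ be the reversal of $q$ with probability $\epsilon/(16t^2)$, and let $p=q$ otherwise. The reversal has divergence $2t\log\frac{1+2t}{1-2t}\le16t^2$. The rule is strict in this model, so $R=H=h_2(\epsilon/(16t^2))$.
\end{proof}

\section{Conclusion}

We determined the optimal large-budget speed of speculative decoding under an arbitrary acceptance rule. Once several tokens can be accepted, the entropy that governs strict decoding gives way to the cost per token of the cheapest accepted paths. The same formula identifies the statistics of the text that an optimal decoder produces, and in regular models a simple pruning rule is optimal through the second-order term.

The speed laws have limits. They are asymptotic in the budget, they count only target calls, and they assume that the decoder knows the model. They also treat the target's behavior at distinct contexts as independent given the drafter. We have not tested them on language models.

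Several questions remain. Accepted tokens are often near-synonyms, which may lead to similar drafter errors afterwards, and it would be useful to know how much of the steering gain survives this correlation. The second-order term under a quality constraint is open. We also do not know whether the error in Theorem~\ref{thm:second} can be reduced to $O(1)$.

\begin{thebibliography}{99}
\small
\bibitem[Addario-Berry and Reed(2009)]{addario} L. Addario-Berry and B. Reed. Minima in branching random walks. \emph{Annals of Probability}, 37, 2009.
\bibitem[A\"id\'ekon and Shi(2014)]{aidekon} E. A\"id\'ekon and Z. Shi. The Seneta--Heyde scaling for the branching random walk. \emph{Annals of Probability}, 42(3):959--993, 2014.
\bibitem[Aldous(1992)]{aldous} D. Aldous. Greedy search on the binary tree with random edge-weights. \emph{Combinatorics, Probability and Computing}, 1, 1992.
\bibitem[von Bahr and Esseen(1965)]{bahr} B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Annals of Mathematical Statistics}, 36, 1965.
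\bibitem[Biggins(1976)]{biggins76} J. D. Biggins. The first- and last-birth problems for a multitype age-dependent branching process. \emph{Advances in Applied Probability}, 8, 1976.
\bibitem[Biggins(1977)]{biggins77} J. D. Biggins. Chernoff's theorem in the branching random walk. \emph{Journal of Applied Probability}, 14, 1977.
\bibitem[Bramson(1978)]{bramson} M. Bramson. Maximal displacement of branching Brownian motion. \emph{Communications on Pure and Applied Mathematics}, 31, 1978.
\bibitem[Cai et~al.(2024)]{medusa} T. Cai et al. Medusa: Simple LLM inference acceleration framework with multiple decoding heads. \emph{ICML}, 2024.
\bibitem[Chen et~al.(2023)]{chen} C. Chen et al. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318, 2023.
\bibitem[Chen et~al.(2024)]{sequoia} Z. Chen et al. Sequoia: Scalable and robust speculative decoding. \emph{NeurIPS}, 2024.
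\bibitem[Hammersley(1974)]{hammersley} J. M. Hammersley. Postulates for subadditive processes. \emph{Annals of Probability}, 2, 1974.
\bibitem[Hu and Shi(2009)]{hushi} Y. Hu and Z. Shi. Minimal position and critical martingale convergence in branching random walks, and directed polymers on disordered trees. \emph{Annals of Probability}, 37, 2009.
\bibitem[Kahane and Peyri\`ere(1976)]{kahane} J.-P. Kahane and J. Peyri\`ere. Sur certaines martingales de Benoit Mandelbrot. \emph{Advances in Mathematics}, 22, 1976.
\bibitem[Karp and Pearl(1983)]{karp} R. M. Karp and J. Pearl. Searching for an optimal path in a tree with random costs. \emph{Artificial Intelligence}, 21, 1983.
\bibitem[Kingman(1975)]{kingman} J. F. C. Kingman. The first birth problem for an age-dependent branching process. \emph{Annals of Probability}, 3, 1975.
\bibitem[Kobus and G\"und\"uz(2025)]{kobus} S. Kobus and D. G\"und\"uz. Speculative sampling via exponential races. arXiv:2504.15475, 2025.
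\bibitem[K\"orner(1973)]{korner} J. K\"orner. Coding of an information source having ambiguous alphabet and the entropy of graphs. \emph{Sixth Prague Conference on Information Theory}, 1973.
\bibitem[Leviathan et~al.(2023)]{leviathan} Y. Leviathan, M. Kalman and Y. Matias. Fast inference from transformers via speculative decoding. \emph{ICML}, 2023.
\bibitem[Li et~al.(2024)]{eagle2} Y. Li, F. Wei, C. Zhang and H. Zhang. EAGLE-2: Faster inference of language models with dynamic draft trees. \emph{EMNLP}, 2024.
\bibitem[Mallein(2016)]{mallein} B. Mallein. Asymptotic of the maximal displacement in a branching random walk. \emph{Graduate Journal of Mathematics}, 1, 2016. arXiv:1605.08292.
\bibitem[Miao et~al.(2024)]{specinfer} X. Miao et al. SpecInfer: Accelerating large language model serving with tree-based speculative inference and verification. \emph{ASPLOS}, 2024.
\bibitem[Pan(2026)]{pan} T. Pan. The budget decides the drafter: Cross-entropy rates for speculative decoding. arXiv:2612.04869, 2026.
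\bibitem[Pankratov and Alistarh(2025)]{pankratov} S. Pankratov and D. Alistarh. Speculative decoding speed-of-light: Optimal lower bounds via branching random walks. arXiv:2512.11718, 2025.
\bibitem[Pemantle(2009)]{pemantle} R. Pemantle. Search cost for a nearly optimal path in a binary tree. \emph{Annals of Applied Probability}, 19, 2009.
\bibitem[Ringel and Romano(2026)]{ringel} L. Ringel and Y. Romano. Accelerating speculative decoding with block diffusion draft trees. arXiv:2604.12989, 2026.
\bibitem[Sharma(2026)]{sharma} A. Sharma. When is a draft accepted? A theory of acceptance in speculative decoding. arXiv:2606.30265, 2026.
\bibitem[Stern et~al.(2018)]{stern} M. Stern, N. Shazeer and J. Uszkoreit. Blockwise parallel decoding for deep autoregressive models. \emph{NeurIPS}, 2018.
\bibitem[Wang et~al.(2026)]{wang} C. Wang, B. Xu, H. Gu and H. Zhang. Acceptance is not speed: Length inflation in training-free lossy speculative decoding. arXiv:2610.23818, 2026.
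\bibitem[Xia et~al.(2026)]{xia} G. Xia, L. Ribar and P. Balanca. A practical investigation of training-free relaxed speculative decoding. arXiv:2607.08690, 2026.
\bibitem[Yin et~al.(2024)]{yin} M. Yin, M. Chen, K. Huang and M. Wang. A theoretical perspective for speculative decoding algorithm. \emph{NeurIPS}, 2024.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{A Moment Bound for $W$}

The following is an instance of the classical moment criterion for multiplicative cascades \citep{kahane}. We include a proof.

\begin{lemma}\label{lem:moment}
In a regular model there is $\delta\in(0,1]$ with $\sup_i\E W_i(\varnothing)^{1+\delta}<\infty$.
\end{lemma}

\begin{proof}
Write $\theta=\theta^\ast$ and $\pi(z,x):=a(z,x)^{1+\theta}e^{\theta R}$. This is bounded and $\E\sum_x\pi=1$. Moreover,
\[
\E\sum_x\pi\log\pi=\nu_\theta\bigl(-c-\theta(c-R)\bigr)=-R<0.
\]
So $\rho:=\E\sum_x\pi^{1+\delta}<1$ for some $\delta\in(0,1]$. Let $\pi(w)$ be the product of $\pi$ along $w$. Then
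\[
W_{i+1}(\varnothing)-W_i(\varnothing)=\sum_{|w|=i}\pi(w)\bigl(W_1(w)-1\bigr).
\]
Given $z_u$ for $|u|<i$, the terms are independent and centered. For such terms $X_w$, the inequality of \citet{bahr} states that $\E|\sum_wX_w|^{1+\delta}\le2\sum_w\E|X_w|^{1+\delta}$. Since $W_1$ is bounded, the increment has $(1+\delta)$th absolute moment at most $C\rho^i$. The $L^{1+\delta}$ norms of the increments are therefore summable.
\end{proof}

\subsection{An Inequality for Additive Acceptance}

\begin{lemma}\label{lem:kl}
Let $t\in(0,1]$. If $p(x_0)-p(y)\ge t$ and $q(y)\ge q(x_0)$, then $\KL(p\Vert q)\ge\frac{t^2}{16}\log(1/q(x_0))$.
\end{lemma}

\begin{proof}
Put $\varphi(\alpha,\beta):=\alpha\log(\alpha/\beta)-\alpha+\beta$, so that $\KL(p\Vert q)=\sum_x\varphi(p(x),q(x))$. Taylor's theorem gives $\varphi(\alpha,\beta)\ge(\alpha-\beta)^2/(2\max\{\alpha,\beta\})$. Also, $\varphi$ increases as either argument moves away from the other. Let $u:=q(x_0)$. We may assume $u>0$, since otherwise the divergence is infinite.

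Suppose $u\ge t/2$. Either $p(x_0)\ge u+t/2$ or $p(y)\le u-t/2$. Hence
\[
\KL(p\Vert q)\ge\min\{\varphi(u+t/2,u),\ \varphi(u-t/2,u)\}\ge\frac{t^2}{16u}\ge\frac{t^2}{16}\log\frac1u.
\]
Suppose $u<t/2$, and put $s:=t/u>2$. Since $p(x_0)\ge t$,
\[
\KL(p\Vert q)\ge\varphi(t,u)=t(\log s-1+1/s)\ge\tfrac t4\log s.
\]
Finally, $\log(1/u)=\log s+\log(1/t)\le(1+\log_2(1/t))\log s\le(2/t)\log s$, which gives the claim.
\end{proof}

\end{document}
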